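# NEURAL COMPUTATION: SECOND-LAYER WIDTH IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hidden ReLU layers represent every continuous piecewise-linear function. We ask how many hinges the second layer needs when the first layer may have any finite width and arbitrary real weights, and a linear readout of that layer is free. For support functions of polytopes with at most $e$ edges in a fixed dimension $d\ge4$, the worst-case number is
$$\Omega_d\big(e^{\,1-1/\lfloor d/2\rfloor}\big)\qquad\text{and at most}\qquad 2de .$$
No bound depending only on the dimension exists once there are three inputs. For every $w$ we give an explicit three-input function of exact width $w$. For even $N$, a three-input network with $N$ neurons, skip connections and algebraic weights needs at least $2^{N/2-1}-1$ hinges, while $2N^22^N$ suffice for every $N$-neuron network. The upper bound divides an algebraic lifting of the function among $d$ families of convex cones. The lower bounds place the inputs at separated scales, where each first-layer neuron responds to one scale only. We do not bound the size of the first layer or determine the exact exponent in fixed dimension.

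*Key words and phrases.* ReLU neural networks, exact representation, directional width, support functions, lower bounds.

## 1. Introduction

Write $\rho(t)=\max(0,t)$. Schroeder [1] measures an exact identity by its number of hinges $\rho(g)$, where each argument $g$ comes from a dictionary of pairwise maxima. At side size two, the optimum is six for five inputs and thirty-three for six inputs. He leaves optimality with freely chosen weights as a separate problem.

We study the same count with no restriction on the dictionary. A hinge argument may be any function computed with one hidden layer, and one further such function is free. Let $W(f)$ be the least number of hinges representing $f$. Up to an additive two, this is the least second-layer width of an exact network with two hidden layers.

For a polytope $P\subset\mathbb R^d$, put $h_P(x)=\max_{p\in P}p\cdot x$. The edges of $P$ correspond to the kinks of $h_P$. Let $\mathsf W(d,e)$ be the supremum of $W(h_P)$ over polytopes in $\mathbb R^d$ with at most $e$ edges.

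**Theorem 1.1 (Width and edges).** *Let $d\ge4$, $m=\lfloor d/2\rfloor$ and $e\ge m3^m$. Then*
$$\boxed{\ \frac1m\Big\lfloor (e/m)^{1/m}\Big\rfloor^{m-1}-1\ \le\ \mathsf W(d,e)\ \le\ 2de.\ }$$
*The upper bound holds for all $d$ and $e$. The lower bound holds for a lattice polytope, with no bound asserted on its coordinates.*

Since $\mathsf W$ is nondecreasing in $d$, we have $\mathsf W(d,e)=e^{1+o(1)}$ whenever $d\to\infty$ and $d=e^{o(1)}$.

In the next statement, an *$N$-neuron network* is a feedforward network with $N$ ReLU units, arbitrary skip connections and an affine output.

**Theorem 1.2 (The cost of flattening).** *Every function $f$ computed by an $N$-neuron network has $W(f)\le2N^22^N$. If $m\ge2$ divides $N$, an explicit $N$-neuron network with $2m-1$ inputs and real algebraic weights computes a function with*
$$W(f)\ge \frac{2^{N-N/m}}m-1 .$$

The case $m=2$ is exponential with only three inputs. The case $m=N$ shows that the worst case over all dimensions is $2^N$, up to polynomial factors.

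**Theorem 1.3 (Exact widths with three inputs).** *For every integer $w\ge1$, there is an explicit convex piecewise-linear function $f_w:\mathbb R^3\to\mathbb R$ with $W(f_w)=w$. Examples with integer coefficients also exist.*

**1.1. Why a wide first layer is not enough.** Suppose that many kink planes in $\mathbb R^3$ share a line. A nearby point is described by a position along the line and a direction around it. At generic positions, a first-layer neuron responds to only one of these choices. It sees the direction if its plane contains the line, and the position otherwise.

With $K_1$ directions and $K_2$ positions, the entire first layer therefore supplies only $K_1+K_2$ numbers to a given derivative of each hinge. The target can have $K_1K_2$ slopes that are linearly independent over $\mathbb Q$. Only additional hinges can make up the difference.

**1.2. The upper bound in three steps.** First, we lift the linear pieces of $h_P$ to Laurent polynomials that agree to high order wherever two pieces tie. Second, we decompose this lifting over the cuts of the vertex set. Third, we sweep every kink in $d$ generic directions and divide each cut term among those directions. Each swept kink is a convex cone, and the coefficient assigned to it vanishes on its boundary. Such a term costs two hinges.

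**1.3. Position among neural representation results.** After the finite constructions of Bakaev et al. [2] and Rueß et al. [3], Brunck et al. [4] proved that two hidden layers suffice in every dimension. Zimmermann [5] gives second-layer width $2^{O(n\log n)}$ for the maximum of $n$ inputs. Our proof does not use these theorems, and its second layer is linear in both the dimension and the edge count.

Safran proves a quadratic width bound for the maximum [6] and an exponential first-layer bound for another function [7]. The latter uses small regions on which the first layer is affine. Telgarsky [8], Krishnan and Mossel [9], and Black et al. [10] obtain exponential bounds on overall width or size. Those bounds do not constrain the second layer when the first is unlimited.

Several ingredients are borrowed.

- Our separation of scales extends the step in [1, Lemma 6.1] that sends one variable to infinity.
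- Bounding a $\mathbb Q$-linear span is the method of Shoup and Smolensky [11].
- The hard polytopes are deformed products, as studied by Amenta and Ziegler [12]. The hard networks iterate tent maps, as in [8].
- The sweep follows the parametric simplex path of Gass and Saaty [13].
- The lifting is a piecewise exponential function in the sense of toric $K$-theory [14]. Division by integers is essential to it, as it is to the constructions in [4].

**1.4. Reading routes.** Section 2 gives the model and two elementary tools. Sections 3–4 prove the upper bounds. Section 5 proves the lower bounds and uses only Section 2. Section 6 gives the exact three-input examples.

## 2. The model and two elementary tools

All piecewise-linear functions below are continuous and have finitely many pieces. Homogeneous means positively homogeneous of degree one. Let $\mathcal Z$ be the space of finite sums
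$$\sum_j a_j\,\rho(w_j\cdot x+b_j)$$
with real parameters. It contains the affine functions.

**Definition 2.1 (Unrestricted directional width).** The width $W(f)$ is the least $W$ for which
$$f(x)=g_0(x)+\sum_{t=1}^Wc_t\,\rho(g_t(x))\qquad\text{for every }x,\tag{2.1}$$
with $g_0,\dots,g_W\in\mathcal Z$ and $c_t\in\mathbb R$.

A two-hidden-layer network for $f$ has at least $W(f)$ second-layer neurons. Conversely, $W(f)+2$ suffice, since $g_0=\rho(g_0)-\rho(-g_0)$. Width is subadditive. It does not increase under scalar multiplication or an affine substitution of the input.

**Lemma 2.2 (Restriction to a cone).** *Let $C=\{x:\omega_1(x)\ge0,\dots,\omega_r(x)\ge0\}$, where $r\ge1$ and the $\omega_j$ are nonzero linear forms. Suppose that $h\in\mathcal Z$ is homogeneous and vanishes on every hyperplane $\omega_j=0$. Then $\mathbf 1_Ch$ is a difference of two hinges.*

*Proof.* We first record a comparison. Let $u$ and $b\ge0$ be homogeneous and piecewise linear on a finite union of closed polyhedral cones. If $u$ vanishes wherever $b$ does, then $|u|\le Mb$ for some $M$. Indeed, subdivide into pointed cones on which both functions are linear, and check the finitely many extreme rays.

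Put
$$\theta(x)=\int_0^\infty\prod_{j=1}^r\big(1-\cos(\xi\omega_j(x))\big)\,\frac{d\xi}{\xi^2}.$$
The product expands as a finite sum $\sum_\ell a_\ell\cos(\xi\ell(x))$ over linear forms, with $\sum_\ell a_\ell=0$. Hence $\theta=-\frac\pi2\sum_\ell a_\ell|\ell|\in\mathcal Z$. The integral vanishes on the given hyperplanes and is positive elsewhere. Choose $M$ with $|h|\le M\theta$. Then $u_1=M\theta+h$ and $u_2=M\theta$ are nonnegative.

Let $b=\sum_j\rho(-\omega_j)$. On the union of the half-spaces $\omega_j\le0$, both $u_i$ vanish wherever $b$ does. Thus $u_i\le M'b$ there for some $M'$. Since $b=0$ on $C$,
$$\mathbf 1_Ch=\rho(u_1-M'b)-\rho(u_2-M'b).\qquad\square$$

**Lemma 2.3 (Counting edges).** *Suppose that finitely many full-dimensional closed polyhedral cones with disjoint interiors cover $\mathbb R^d$, and that $h_P$ is linear on each. If at most $e$ pairs of cones meet in dimension $d-1$, then $P$ has at most $e$ edges.*

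*Proof.* At a generic point of the normal cone of an edge, one such pair meets. The gradients on those two cones are the endpoints of the edge, so the pair determines the edge. □

## 3. An exact calculus for the first layer

Let $V=\mathbb R^d$. Let $\mathcal K$ be the real group algebra of the additive group $V^*$. Its basis consists of symbols $[\ell]$, with $[\ell][\ell']=[\ell+\ell']$. Define the linear readout
$$\mathcal R:\mathcal K\to\mathcal Z,\qquad \mathcal R([\ell])=\rho\circ\ell .$$
For a subspace $L\subseteq V^*$, let $I_L$ be the ideal generated by $[\ell]-1$ for $\ell\in L$. Then
$$I_{L+L'}=I_L+I_{L'},\qquad \mathcal R(D)=0\ \text{ on }L^\perp\quad\text{for }D\in I_L.\tag{3.1}$$
The first identity follows from $[\ell+\ell']-1=[\ell]([\ell']-1)+([\ell]-1)$. For the second, $I_L$ is spanned by the differences $[\mu+\ell]-[\mu]$ with $\ell\in L$.

Thus divisibility in $\mathcal K$ gives exact zeros of functions in $\mathcal Z$. We perform the first calculations in the Noetherian ring
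$$\Lambda=\mathbb R[z_1^{\pm1},\dots,z_n^{\pm1}].$$
Given forms $\ell_1,\dots,\ell_n$, map $\Lambda$ to $\mathcal K$ by $z_i\mapsto[\ell_i]$. We suppress this map in the notation. Put $\bar\ell=\frac1n\sum_i\ell_i$, and let $R_i$ be the cone on which $\ell_i$ is largest.

### 3.1. A lifting with high-order agreement

**Lemma 3.1 (Lifting).** *For every $q\ge1$ there are $\Psi_1,\dots,\Psi_n\in\Lambda$ such that*
$$(z_i-z_k)^q\mid\Psi_i-\Psi_k\quad(i\ne k),\qquad \mathcal R(\Psi_i)=\ell_i-\bar\ell\quad\text{on }R_i.\tag{3.2}$$

*Proof.* Expand
$$\prod_j(1-t/z_j)^q=1+\sum_{s\ge1}a_st^s,\qquad \prod_j(1-z_j/t)^q=1+\sum_{s\ge1}b_st^{-s}.$$
Set
$$F(t)=\sum_{s\ge1}\frac{a_st^s+b_st^{-s}}s,\qquad \Psi_i=-F(z_i).$$
The constant terms cancel, so $tF'(t)$ is the difference of the two products. In particular, $F'$ is divisible by $(t-z_k)^q$. In characteristic zero this makes $F(t)-F(z_k)$ divisible by $(t-z_k)^{q+1}$. Substituting $t=z_i$ gives the first assertion.

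For $\nu\in\{0,\dots,q\}^n$, write $|\nu|=\sum_j\nu_j$ and $c_\nu=\prod_j(-1)^{\nu_j}\binom q{\nu_j}$. The image of $\Psi_i$ in $\mathcal K$ is
$$-\sum_{\nu\ne0}\frac{c_\nu}{|\nu|}\big([\mu_\nu]+[-\mu_\nu]\big),\qquad \mu_\nu=\sum_j\nu_j(\ell_i-\ell_j).$$
Every $\mu_\nu$ is nonnegative on $R_i$. There the readout equals
$$\sum_j\kappa_j(\ell_i-\ell_j),\qquad \kappa_j=-\sum_{\nu\ne0}c_\nu\frac{\nu_j}{|\nu|}.$$
The $\kappa_j$ are equal by symmetry. Their sum is $-\sum_{\nu\ne0}c_\nu=1$, so each is $1/n$. □

### 3.2. Separation by cuts

For $B\subseteq[n]=\{1,\dots,n\}$, let $\chi_B$ be its incidence vector, and put
$$\Delta_B=\prod_{i\in B,\ k\notin B}(z_i-z_k).$$
We use the following consequence of the Artin–Rees lemma [15, Chapter 10]. Let $J$ be an ideal of a Noetherian ring, and let $M$ be a submodule of a finitely generated module $E$. For every $s$ and all sufficiently large $q$,
$$M\cap J^qE\subseteq J^sM.\tag{3.3}$$

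**Lemma 3.2 (Cut decomposition).** *For every $c\ge1$ there is $q\ge1$ with the following property. If $\Psi\in\Lambda^n$ satisfies $(z_i-z_k)^q\mid\Psi_i-\Psi_k$ for all $i\ne k$, then*
$$\Psi=\sum_{B\subseteq[n]}D_B\chi_B,\qquad D_B\in\Delta_B^c\Lambda.\tag{3.4}$$

*Proof.* Let $M_q$ be the module defined by the divisibility conditions, and let $T$ be generated by the vectors $\Delta_B^c\chi_B$. It suffices to prove $M_q\subseteq T$ after localization at every prime ideal.

A prime $\mathfrak p$ defines a partition of $[n]$ by the relation $z_i-z_k\in\mathfrak p$. The *rank* of the partition, and of $\mathfrak p$, is $n$ minus the number of blocks. We find by induction a number $q_r$ that works at all primes of rank at most $r$. The case $r=-1$ is vacuous; take $q_{-1}=1$.

Put $M=M_{q_{r-1}}$, and fix a partition $\pi$ of rank $r$. Invert all differences $z_i-z_k$ between distinct blocks of $\pi$, keeping the same notation for the localized ring and modules. Let $J$ be generated by the differences within blocks.

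The partition of every remaining prime refines $\pi$. If the prime does not contain $J$, its rank is less than $r$. The finitely generated module $(M+T)/T$ is therefore supported on primes containing $J$. Hence $J^sM\subseteq T$ for some $s$. By (3.3), choose $q\ge q_{r-1}$ with
$$M\cap J^q\Lambda^n\subseteq T.$$

Given $\Psi\in M_q$, let $\Psi'$ be constant on each block and agree with $\Psi$ at one index of that block. The differences between blocks are units, so $\Psi'$ belongs to both $M$ and $T$. Also $\Psi-\Psi'\in M\cap J^q\Lambda^n$. Thus $\Psi\in T$.

Take $q_r$ to be the largest $q$ needed for the finitely many partitions of rank $r$. The case $r=n-1$ covers every prime. □

## 4. The two constructions

Let $P$ have vertices $\ell_1,\dots,\ell_n\in V^*$ and $e$ edges. After subtracting a linear function and passing to a quotient of $V$, we may assume that $P$ is full-dimensional. In dimensions zero and one, $h_P\in\mathcal Z$. Assume therefore that $d\ge2$.

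The cones $R_i$ are the maximal cones of the normal fan of $P$. An edge $ik$ gives a wall $\sigma_{ik}=R_i\cap R_k$. We call the facets of walls *ridges*. For a ridge $\tau$, the space $L_\tau=\tau^\perp\subseteq V^*$ has dimension two. It contains $\ell_i-\ell_k$ whenever $\tau$ is a facet of $\sigma_{ik}$.

### 4.1. Sweeping the walls

Call $v\in V$ *admissible* if the values $\ell_i(v)$ are distinct. Orient each edge so that $\ell_i(v)<\ell_k(v)$, and put
$$C_{ik}^v=\sigma_{ik}+\mathbb R_{\ge0}v.$$
Let $\omega_{\tau,v}$ span the line of forms in $L_\tau$ that vanish at $v$. The facet hyperplanes of $C_{ik}^v$ are
$$\ell_i=\ell_k\qquad\text{and}\qquad \omega_{\tau,v}=0\quad(\tau\text{ a facet of }\sigma_{ik}).\tag{4.1}$$

Let $b(v)$ be the index minimizing $\ell_i(v)$. For $x$ outside finitely many hyperplanes, the maximizing index $\operatorname{top}(x)$ is unique, and the ray $x-sv$, $s\ge0$, avoids every ridge. This ray ends in $R_{b(v)}$. It crosses $\sigma_{ik}$ exactly when $x\in C_{ik}^v$, and then passes from $R_k$ to $R_i$. Telescoping gives, for any numbers $u_1,\dots,u_n$,
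$$u_{\operatorname{top}(x)}=u_{b(v)}+\sum_{ik}\mathbf 1_{C_{ik}^v}(x)\,(u_k-u_i).\tag{4.2}$$
With $u_i=\ell_i(x)$, this represents $h_P$ by discontinuous terms. We will use several directions to make every term continuous.

**Lemma 4.1 (Directions).** *There are admissible $v_1,\dots,v_d$ such that, for any ridges $\tau_1,\dots,\tau_d$, the span of $\omega_{\tau_1,v_1},\dots,\omega_{\tau_d,v_d}$ contains some $L_{\tau_a}$.*

*Proof.* Choose the directions successively. At step $a$, there are finitely many possible spans $S$ of $a-1$ preceding forms. Whenever $L_\tau\not\subseteq S$, the intersection $L_\tau\cap S$ has dimension at most one. Choose an admissible $v_a$ outside the annihilators of all such nonzero intersections. Then
$$L_\tau\not\subseteq S\quad\Longrightarrow\quad\omega_{\tau,v_a}\notin S.$$
If the conclusion failed for some sequence of ridges, its $d$ forms would be independent. They would span $V^*$, a contradiction. □

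**Proposition 4.2 (Polytopes).** *Every polytope $P\subset\mathbb R^d$ with $e$ edges satisfies $W(h_P)\le2de$.*

*Proof.* Make the reductions above and fix the directions of Lemma 4.1. For $B\subseteq[n]$, let $\mathcal T_B$ consist of the facets of those walls $\sigma_{ik}$ with exactly one index in $B$. Define ideals of $\mathcal K$ by
$$\mathfrak a_{B,a}=\prod_{\tau\in\mathcal T_B}I_{\mathbb R\omega_{\tau,v_a}},$$
where an empty product is $\mathcal K$.

Suppose that a prime ideal contains $\sum_a\mathfrak a_{B,a}$. For each $a$, it contains $I_{\mathbb R\omega_{\tau_a,v_a}}$ for some $\tau_a\in\mathcal T_B$. By (3.1) and Lemma 4.1, it contains one of the ideals $I_{L_{\tau_a}}$. It therefore contains $[\ell_i]-[\ell_k]$ for an edge crossing the cut, and hence contains $\Delta_B$.

Thus $\Delta_B$ lies in the radical of $\sum_a\mathfrak a_{B,a}$. There are finitely many cuts, so one integer $c\ge1$ satisfies
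$$\Delta_B^{c-1}\in\sum_a\mathfrak a_{B,a}\qquad\text{for every }B.\tag{4.3}$$

Apply Lemma 3.2 with this $c$, and then Lemma 3.1 with the resulting $q$. By (4.3), the coefficients in (3.4) split in $\mathcal K$ as
$$D_B=\sum_{a=1}^dD_{B,a},\qquad D_{B,a}\in\Delta_B\,\mathfrak a_{B,a}.$$
Define homogeneous functions
$$u_i^a=\sum_{B\ni i}\mathcal R(D_{B,a})\in\mathcal Z .$$
Equation (3.2) gives $\sum_au_i^a=\ell_i-\bar\ell$ on $R_i$.

For an edge $ik$, the difference $u_k^a-u_i^a$ involves only cuts separating $i$ from $k$. By (3.1), the factor $\Delta_B$ makes each of its terms vanish on $\ell_i=\ell_k$. The ideal $\mathfrak a_{B,a}$ makes that term vanish on the other hyperplanes in (4.1), for $v=v_a$.

Apply (4.2) in each direction and add:
$$h_P=\bar\ell+\sum_{a=1}^du^a_{b(v_a)}+\sum_{a=1}^d\sum_{ik}\mathbf 1_{C_{ik}^{v_a}}\,(u_k^a-u_i^a).\tag{4.4}$$
The first two expressions belong to $\mathcal Z$. By Lemma 2.2, each of the remaining $de$ terms is a difference of two hinges. Both sides of (4.4) are therefore continuous, so the identity also holds on the excluded hyperplanes. □

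### 4.2. Deep networks

**Proposition 4.3 (Networks).** *An $N$-neuron network computes a function of width at most $2N^22^N$.*

*Proof.* Up to an affine term and an affine substitution, the function is a linear combination $G$ of
$$r_j(u)=\rho\Big(u_j+\sum_{i<j}w_{ji}r_i(u)\Big),\qquad u\in\mathbb R^N.$$
The map from $u$ to the preactivations $p$ has inverse $u_j=p_j-\sum_{i<j}w_{ji}\rho(p_i)$. This inverse is linear and invertible on each orthant. Its images of the orthants are $2^N$ cones, with $N2^{N-1}$ pairs meeting in codimension one. Every $r_j$ is linear on each cone.

Let $E_j$ be the span of $r_1,\dots,r_j$ and the linear functions. We claim that every member of $E_j$ is a difference of convex members of $E_j$. Inductively, write the $j$th preactivation as $A-B$, with $A,B\in E_{j-1}$ convex. Then $B+r_j=\max(A,B)$ is convex and belongs to $E_j$. This proves the claim.

Thus $G$ is a difference of two support functions. Each has at most $N2^{N-1}$ edges by Lemma 2.3. Proposition 4.2 bounds the width of each by $N^22^N$. □

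## 5. Why the second layer cannot be bounded

### 5.1. Separation by scale

For $j=1,\dots,m$, let $\phi_j(y,z)$ be homogeneous and piecewise linear on $\mathbb R^2$. Suppose that $\phi_j(\cdot,1)$ has slope $\lambda_{ji}$ on a nonempty open interval $J_{ji}$, for $1\le i\le K_j$. Define
$$F_0=0,\qquad F_j=\phi_j(y_j+F_{j-1},z_j),\qquad f=F_m\big|_{z_m=1}.\tag{5.1}$$
The function $f$ has $2m-1$ inputs. For $\mathbf i=(i_1,\dots,i_m)$, put $\lambda_{\mathbf i}=\prod_j\lambda_{j,i_j}$.

**Proposition 5.1 (Slope criterion).** *If $f$ has a representation with $W$ hinges, there is a list of $(W+1)\sum_jK_j$ real numbers such that every $\lambda_{\mathbf i}$ is the sum of a sublist.*

*Proof.* Since $z_m=1$, each affine form in the first layer can be written as
$$\sum_j(\alpha_jy_j+\beta_jz_j).$$
Discard zero forms. The *level* of a form is the largest $j$ with $(\alpha_j,\beta_j)\ne0$. There are finitely many forms, so we can choose $s_{ji}\in J_{ji}$ with $\alpha_js_{ji}+\beta_j\ne0$ for every form of level $j$.

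For each $\mathbf i$, consider the point $x_{\mathbf i}$ with coordinates
$$(y_j,z_j)=\varepsilon^{m-j}(s_{j,i_j},1).$$
Take $\varepsilon>0$ small enough for all these points simultaneously. Near $x_{\mathbf i}$, a form of level $j$ has the sign of $\alpha_js_{j,i_j}+\beta_j$. Its activation therefore depends only on $i_j$. Grouping the first-layer units by level gives
$$\frac{\partial g_t}{\partial y_1}=\sum_{j=1}^m\gamma_{t,j,i_j}\quad\text{near }x_{\mathbf i},\qquad 0\le t\le W,\tag{5.2}$$
for constants $\gamma_{t,j,i}$.

At $x_{\mathbf i}$ we also have $F_{j-1}=O(\varepsilon^{m-j+1})$. Hence $(y_j+F_{j-1})/z_j\in J_{j,i_j}$. Homogeneity and the chain rule give $\partial f/\partial y_1=\lambda_{\mathbf i}$ nearby.

Within this neighborhood, choose an open set on which each $g_t$, for $t\ge1$, is either positive throughout or nonpositive throughout. Differentiating (2.1) there yields
$$\lambda_{\mathbf i}=\sum_j\gamma_{0,j,i_j}+\sum_{\substack{t\ge1\\ g_t>0}}\ \sum_jc_t\gamma_{t,j,i_j}.$$
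The numbers $\gamma_{0,j,i}$ and $c_t\gamma_{t,j,i}$ form the required list. □

**Corollary 5.2.** *The inequality*
$$W(f)+1\ge\frac{K_1\cdots K_m}{K_1+\dots+K_m}\tag{5.3}$$
*holds if the products $\lambda_{\mathbf i}$ are linearly independent over $\mathbb Q$. It also holds whenever $(\lambda_{ji})$ avoids the zero set of a certain nonzero polynomial depending only on $K_1,\dots,K_m$.*

*Proof.* If (5.3) fails, the vector $(\lambda_{\mathbf i})$ lies in the column space of a binary matrix with fewer columns than rows. It then satisfies a nonzero rational linear relation. This proves the first assertion.

There are finitely many such matrices. Choose one relation for each. The $\lambda_{\mathbf i}$ are distinct monomials in the $\lambda_{ji}$, so every relation is a nonzero polynomial. Their product proves the second assertion. □

For explicit examples, we use the theorem that square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [16].

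### 5.2. Polytopes with few edges

*Proof of Theorem 1.1.* Proposition 4.2 gives the upper bound. For the lower bound, put $K=\lfloor(e/m)^{1/m}\rfloor\ge3$. Choose distinct positive integers $\lambda_{ji}$ outside the exceptional set of Corollary 5.2, with every $K_j=K$. Set
$$\phi_j(y,z)=\max_{1\le i\le K}(\lambda_{ji}y-\lambda_{ji}^2z).$$
This is the support function of a $K$-gon. At $(2\lambda_{ji},1)$, its $i$th piece is the unique maximizer, so all the required slopes occur.

Each $\phi_j$ is convex and increasing in its first argument. Thus $F_m$ is convex and homogeneous, and equals $h_P$ for a lattice polytope $P\subset\mathbb R^{2m}\subseteq\mathbb R^d$.

The triangular map
$$(y_j,z_j)_j\longmapsto(y_j+F_{j-1},z_j)_j$$
is a homeomorphism. Its inverse is linear on each product of maximal normal cones of the $m$ polygons, and $F_m$ is linear on the resulting $K^m$ cones. Two of them meet in codimension one only when they differ in one factor, by adjacent cones. There are $mK^m\le e$ such pairs. By Lemma 2.3, $P$ has at most $e$ edges. Finally, (5.3) gives
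$$W(h_P)\ge W(f)\ge K^{m-1}/m-1.\qquad\square$$

### 5.3. Networks with few neurons

*Proof of Theorem 1.2.* Proposition 4.3 gives the upper bound. For a prime $p$, put $\alpha_p=1+\sqrt p$ and $\beta_p=1+1/\sqrt p$, and define
$$T_p(y,z)=\min\big(\alpha_py,\ \beta_p(z-y)\big)=\alpha_py-\rho\big((\alpha_p+\beta_p)y-\beta_pz\big).$$
Since $1/\alpha_p+1/\beta_p=1$, both branches of $T_p(\cdot,1)$ on $[0,1]$ map onto $[0,1]$.

Divide the first $N$ primes into $m$ groups of equal size. Let $\phi_j$ be the composition, in the first argument, of the maps $T_p$ in group $j$. On $[0,1]$, the function $\phi_j(\cdot,1)$ has $K=2^{N/m}$ branches. Their slopes are all products obtained by choosing $\alpha_p$ or $-\beta_p$ for each prime in the group.

The function (5.1) uses $N$ ReLU units. Because $\alpha_p/\beta_p=\sqrt p$, its $2^N$ products $\lambda_{\mathbf i}$ are
$$\pm\Big(\prod_p\beta_p\Big)\sqrt{\prod_{p\in S}p},$$
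where $S$ runs over the subsets of the chosen primes. They are linearly independent over $\mathbb Q$. Equation (5.3) gives $W(f)\ge2^{N-N/m}/m-1$. □

## 6. At the sharp boundary: three inputs

Unequal numbers of slopes at the two scales make the criterion exact.

*Proof of Theorem 1.3.* Take
$$m=2,\qquad K_1=w(w+1)+1,\qquad K_2=w+1.$$
Let the $\lambda_{ji}$ be square roots of distinct primes, increasing in $i$ for each $j$. Put
$$\phi_j(y,z)=\lambda_{j1}y+\sum_{i=1}^{K_j-1}(\lambda_{j,i+1}-\lambda_{ji})\,\rho(y-iz).$$
With $g=y_2+\phi_1(y_1,z_1)\in\mathcal Z$, formula (5.1) becomes
$$f_w=\lambda_{21}g+\sum_{i=1}^w(\lambda_{2,i+1}-\lambda_{2i})\,\rho(g-i).\tag{6.1}$$
This function is convex and has width at most $w$. If its width were smaller, (5.3) would give
$$(w+1)K_1\le w(K_1+w+1)=(w+1)K_1-1,$$
a contradiction. By Corollary 5.2, increasing positive integer slopes can be chosen with the same conclusion. □

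Further depth does not restore a bound that depends only on the dimension.

**Corollary 6.1 (No bounded continuation of the first layer).** *Suppose that a feedforward ReLU network of any depth computes the function (6.1) with square-root slopes. If it has $s$ neurons outside its first hidden layer, then $2^s\ge w+1$.*

*Proof.* Each of these $s$ neurons, and the output, receives a function in $\mathcal Z$ plus a linear combination of earlier neurons among the $s$. Equation (5.2) applies to each part in $\mathcal Z$.

There are at most $2^s$ directed paths from these nodes to the output, including the path of length zero. By the chain rule, each $\lambda_{\mathbf i}$ is a sum of numbers of the form
$$(\text{product of weights along a path starting at }t)\cdot\gamma_{t,j,i}.$$
Linear independence gives $K_1K_2\le2^s(K_1+K_2)$. The preceding calculation excludes $2^s\le w$. □

## 7. Scope and further questions

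**7.1. What the bounds measure.** All results concern exact equality and a finite first layer. Proposition 4.2 gives no estimate for the size of that layer. In particular, we do not determine the total number of neurons needed for the maximum, or improve its known lower bounds. Our hard examples use irrational weights or integers of uncontrolled size. No corresponding lower bound is proved for explicit networks with small integer weights.

**7.2. Questions beyond the two estimates.** What is the exact exponent of $\mathsf W(d,e)$ for fixed $d$? Theorem 1.1 leaves an interval of length $1/\lfloor d/2\rfloor$.

Is width bounded for functions of two inputs? It is zero with one input and takes every positive integer value with three. The slope criterion needs two scales with many choices at each, and the plane provides only one.

## References

[1] M. Schroeder. *Neural Computation: Optimal Pairwise-Max ReLU Representations.* 2026. doi:10.5281/zenodo.24051030.

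[2] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. *Better Neural Network Expressivity: Subdividing the Simplex.* STOC, 2026.

[3] K. Rueß et al. *Shallower ReLU Network Representations via Exact Linear Algebra.* arXiv:2607.21651, 2026.

[4] F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. *Two ReLU Layers is All You Need.* arXiv:2610.28587, 2026.

[5] J. P. Zimmermann. *Two Hidden Layers Suffice: The Caterpillar Net.* arXiv:2610.26795, 2026.

[6] I. Safran. *A Depth Hierarchy for Computing the Maximum in ReLU Networks via Extremal Graph Theory.* COLT, 2026. arXiv:2601.01417.

[7] I. Safran. *Every Layer Counts: An Exponential $L_2$ Depth Hierarchy for ReLU Networks.* arXiv:2608.23877, 2026.

[8] M. Telgarsky. *Benefits of Depth in Neural Networks.* COLT, 2016.

[9] N. Krishnan and E. Mossel. *Depth Lower Bounds for ReLU Networks with Binary Inputs.* arXiv:2606.18540, 2026.

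[10] A. E. Black, C. Hertrich, S. Kober, and G. Loho. *Two Linear Programs Are Better than One.* arXiv:2610.15909, 2026.

[11] V. Shoup and R. Smolensky. *Lower Bounds for Polynomial Evaluation and Interpolation Problems.* Computational Complexity 6, 301–311, 1996/97.

[12] N. Amenta and G. M. Ziegler. *Deformed Products and Maximal Shadows of Polytopes.* Contemporary Mathematics 223, 57–90, 1999.

[13] S. Gass and T. Saaty. *The Computational Algorithm for the Parametric Objective Function.* Naval Research Logistics Quarterly 2, 39–45, 1955.

[14] D. Anderson and S. Payne. *Operational K-Theory.* Documenta Mathematica 20, 357–399, 2015.

[15] M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra.* Addison-Wesley, 1969.

[16] A. S. Besicovitch. *On the Linear Independence of Fractional Powers of Integers.* Journal of the London Mathematical Society 15, 3–6, 1940.
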